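# A Short Proof of the Convergence Rate of the Kernel Expected Shortfall Regression for Quasi-Associated Functional Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the almost complete convergence rate stated by Ait-Hennani, Kaid, Laksaci and Rachdi for the double kernel estimator of the conditional expected shortfall. The data are quasi-associated with exponentially decaying covariances, the response has an exponential moment, and the Hölder and bandwidth conditions are weaker than theirs. The proof needs no rate for the estimated quantile, and its only imported inequality is Bernstein's for independent variables. It also replaces a power of $n$ in their rate by a power of $\log n$. The kernel is either Lipschitz, as the original proof requires, or has a jump at the boundary of the ball, near which the covariate must then have little mass. An example shows that this last condition cannot simply be dropped.

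**Keywords:** functional data; almost complete convergence; expected shortfall regression; kernel method; quasi-association

**MSC:** 62G05; 62G08; 62G20; 62M10; 62R10

## 1. Introduction

The Value at Risk (VaR) of a loss marks the beginning of its upper tail, and the Expected Shortfall (ES) is the mean of that tail. This definition suggests studying an estimator of the ES by first studying an estimator of the VaR. However, Rockafellar and Uryasev [1] showed that the ES is the minimum value of a convex function, and a minimum value can be controlled without locating the minimizer. Brown [2] and Prashanth and Bhat [3] used this formula to obtain concentration bounds for the empirical ES of independent observations.

Kernel estimators of the conditional ES with finite-dimensional covariates were studied by Scaillet [4], Cai and Wang [5] and Kato [6]. For functional covariates, Ferraty and Quintela-del-Río [7] proved almost complete convergence under strong mixing. Quasi-association was introduced by Bulinski and Suquet [8], and Douge [9] studied Hilbertian kernel regression under this condition. The corresponding rate for the ES is Theorem 1 of Ait-Hennani et al. [10]. Their proof, the only one we know, starts from an expansion taken from [7]. It then needs a uniform rate for the estimated distribution function, a rate for the estimated quantile, and bounds on three further kernel ratios. The sums are handled by the inequality of Kallabis and Neumann [11], which requires a variance computation and covariance bounds for products of every order.

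Our aim is a direct proof. The formula of [1] reduces the problem to weighted averages of the functions $(y-t)_+$. We split each sum into arithmetic progressions, as Hoeffding [12] did for $m$-dependent variables, and compare each progression with an independent sum. The comparison is Newman's argument for characteristic functions [13], which appears under Lipschitz dependence conditions in [9] and in Arab and Oliveira [14]. We prove each of these steps in the form needed. The resulting rate is sharper than that of [10], and two of its assumptions on joint distributions are not used.

One qualification is necessary. The proof in [10] treats the kernel as globally Lipschitz, although the kernel hypothesis printed there forces a jump. We cover Lipschitz kernels, and kernels with a jump under a boundary condition. With a jump and no boundary condition, we show that the estimator can be inconsistent.

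Section 2 describes the model. Section 3 states the theorem and reduces it to two lemmas, which are proved in Appendix A. Section 4 gives the counterexample, which the proof does not use, and Section 5 concludes.

## 2. Methodology

### 2.1. The Quasi-Associated Framework

Let $Z_i=(X_i,Y_i)$, $i\ge1$, be a stationary sequence of copies of $Z=(X,Y)$ in $\mathcal H\times\mathbb R$. Here $\mathcal H$ is a separable Hilbert space with orthonormal basis $(e_k)_{k\geq 1}$. Put $Z_i^0=Y_i$, $Z_i^k=\langle X_i,e_k\rangle$ and
$$\lambda_{i,j}=\sum_{k,l\ge0}|\mathrm{Cov}(Z_i^k,Z_j^l)|.$$
We assume that the sequence is quasi-associated. Thus, for disjoint finite sets $I,J$ and bounded Lipschitz functions $f,g$,
$$|\mathrm{Cov}(f(Z_i,i\in I),\,g(Z_j,j\in J))|\le \mathrm{Lip}(f)\,\mathrm{Lip}(g)\sum_{i\in I}\sum_{j\in J}\lambda_{i,j},\tag{1}$$
where Lipschitz constants refer to the distance $\sum_i(\|z_i-z_i'\|+|y_i-y_i'|)$. The definition is usually given for finitely many coordinates; (1) follows by projection and dominated convergence [9, Lemma 3.1]. As in [10], we suppose that for some $a>0$
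$$\lambda_{i,j}\le Ce^{-a|i-j|}\quad(i\ne j),\qquad \mathbb E e^{|Y|}<\infty.\tag{2}$$

The letters $c,C$ denote positive constants that do not depend on $n$. We write $U_n=O(r_n)$ a.co. (almost completely) if $\sum_n\mathbb P(|U_n|>Cr_n)<\infty$ for some $C$.

### 2.2. Model and Estimator

Fix $x\in\mathcal H$ and $p\in(0,1)$. For $z$ near $x$, the conditional law $\mu_z$ of $Y$ given $X=z$ is assumed to have a finite mean and a continuous distribution function $F^z$. The conditional VaR is a solution $q_z$ of $F^z(q_z)=1-p$, and the conditional ES is
$$CES_p(z)=\frac1p\int_{q_z}^\infty y\,dF^z(y).$$
Given a kernel $K$, a distribution function $H$ and bandwidths $a_n,b_n>0$, let
$$\widehat F^x(y)=\frac{\sum_{i=1}^nK(\|x-X_i\|/a_n)\,H((y-Y_i)/b_n)}{\sum_{i=1}^nK(\|x-X_i\|/a_n)},\qquad 
\widehat{CES}_p(x)=\frac1p\int_{\widehat q}^\infty y\,d\widehat F^x(y),$$
where $\widehat F^x(\widehat q)=1-p$. The estimator is set to $0$ if the denominator vanishes. Evaluating the integral gives formula (7) of [10]. (Equation (5) there prints $p$ for the level $1-p$ of its Equation (3).)

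For a law $\mu$ on $\mathbb R$ with finite mean, put
$$\Psi_\mu(t)=t+\frac1p\int(y-t)_+\,d\mu(y),\qquad \rho(\mu)=\inf_{t\in\mathbb R}\Psi_\mu(t).$$
The infimum is finite because $\Psi_\mu\ge\int y\,d\mu$. Integrating $(y-t)_+\ge(y-t)\mathbf 1_{\{y>s\}}$ gives
$$\Psi_\mu(t)\ge\Psi_\mu(s)+(t-s)\Big(1-\frac{\mu(s,\infty)}p\Big).\tag{3}$$
In particular, we recover the formula of [1]:
$$\mu(s,\infty)=p\quad\Longrightarrow\quad\rho(\mu)=\Psi_\mu(s)=\frac1p\int_{(s,\infty)}y\,d\mu(y).\tag{4}$$

## 3. Main Results

We use the following assumptions, in which $A>0$ is a constant that may be taken as large as desired.

**(A1)** $\phi_x(r)=\mathbb P(\|X-x\|<r)>0$ for all $r>0$.

**(A2)** There are $\beta_0,\beta_1>0$ such that, for $z$ near $x$, we have $|\mathbb E[Y|X=z]|\le C$ and
$$|CES_p(z)-CES_p(x)|\le C\|z-x\|^{\beta_0},\qquad |F^z(q_x)-F^x(q_x)|\le C\|z-x\|^{\beta_1}.$$

**(A3)** $K$ is nonnegative, Lipschitz on $[0,1]$ and zero on $(1,\infty)$, and $\mathbb EK(\|X-x\|/a_n)\ge c\,\phi_x(a_n)$. Moreover, one of the following holds:

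- (a) $K$ is Lipschitz on $[0,\infty)$;
- (b) $\sum_n n\,\mathbb P\big(a_n<\|X-x\|\le a_n(1+n^{-A})\big)<\infty$.

**(A4)** $H$ has a density supported in $[-1,1]$.

**(A5)** $a_n\to0$, $a_n\ge n^{-A}$ for large $n$, and $n\phi_x(a_n)/\log^2n\to\infty$.

**Comments on the hypotheses.** We compare these with the hypotheses (H1)–(H6) of [10].

*The model.* (A1) is (H1), and (A4) follows from (H5). Condition (A2) follows from (H2) at the single point $q_x$, together with the Hölder continuity of $CES_p$ and of the regression function assumed in [10]. The exponent $\beta_2$ of (H2) is at most $1$, since a strictly increasing function is not Hölder of higher order on any interval. We use neither the joint small-ball condition (H3) nor the bound on $\mathbb E(|Y_iY_j|\mid X_i,X_j)$.

*The bandwidths.* Hypothesis (H6) contains the chain
$$\frac{\log^5n}{n^{1-\xi-\xi_1}}\le\phi_x(a_n)\le\frac1{(\log n)^{1+\xi_2}}\le(a_nb_n)^{2a/(a+1)}.$$
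With the usual understanding that $b_n\le1$, this implies (A5). The further clause $n^\gamma b_n\to0$ in (H6) contradicts the chain, and we read it as a misprint for $n^\gamma b_n\to\infty$. Our proof uses neither version.

*The kernel.* Hypothesis (H4) places $K$ between two positive multiples of $\mathbf 1_{[0,1]}$. This gives the lower bound in (A3), but it makes $K$ jump at $1$. On the other hand, the bound on $\mathrm{Lip}(\chi)$ in Appendix A of [10] requires (a). So case (a) consists of the properties that the original proof uses, and case (b) admits the kernels of (H4).

Condition (b) holds for large $A$ whenever $\phi_x$ is Hölder continuous near $0$. For an arbitrary law of $X$, it holds with $A=3$ for the bandwidths $\theta a_n$, for almost every $\theta\in[1,2]$. Indeed, by Fubini's theorem the integral of the series over $\theta$ is at most $\sum_n2n^{-2}$.

**Theorem 1.** *Assume (1), (2) and (A1)–(A5), and let $\beta=\min(\beta_0,\beta_1)$. Then*
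$$\big|\widehat{CES}_p(x)-CES_p(x)\big|=O\Big(a_n^\beta+b_n+\frac{\log^2n}{\sqrt{n\phi_x(a_n)}}\Big)\quad a.co.\tag{5}$$
*In particular, if $b_n\le1$, then for all $\xi\in(0,1)$ and $\beta_2\in(0,1]$ we have the rate of [10]:*
$$\big|\widehat{CES}_p(x)-CES_p(x)\big|=O\Big(a_n^\beta+b_n^{\beta_2}+\sqrt{\frac{\log n}{n^{1-\xi}\phi_x(a_n)}}\Big)\quad a.co.\tag{6}$$

**Proof of Theorem 1.** Normalize $K$ so that $K\le1$. In case (b), redefine $K$ on $[1,1+n^{-A}]$ to decrease linearly from $K(1)$ to $0$. By (b), this changes the estimator only on events with summable probabilities. In both cases the weight $k(z)=K(\|x-z\|/a_n)$ vanishes for $\|z-x\|>2a_n$ and satisfies
$$0\le k\le1,\qquad \mathrm{Lip}(k)\le Cn^{2A},\qquad \kappa:=\mathbb Ek(X)\ge c\,\phi_x(a_n).$$
Define the probability measures
$$\widehat\mu=\frac{\sum_{i=1}^nk(X_i)\delta_{Y_i}}{\sum_{i=1}^nk(X_i)},\qquad \bar\mu(B)=\frac{\mathbb E[k(X)\mathbf 1_B(Y)]}{\kappa}.$$
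Given the sample, $\widehat F^x$ is the distribution function of $V+b_nU$, where $V\sim\widehat\mu$ and $U\sim H$ are independent. By (4), $\widehat{CES}_p(x)$ is the value of $\rho$ at this law. Since $|U|\le1$, adding $b_nU$ changes $\Psi$ by at most $b_n/p$. The infima of two functions differ by at most their uniform distance, so
$$\big|\widehat{CES}_p(x)-CES_p(x)\big|\le\frac{b_n}p+\sup_t|\Psi_{\widehat\mu}(t)-\Psi_{\bar\mu}(t)|+|\rho(\bar\mu)-CES_p(x)|.$$
The two lemmas below now give (5). Finally, (6) follows because $b_n\le b_n^{\beta_2}$ and $\log^3n=o(n^\xi)$. □

**Lemma 1.** *Under the assumptions of Theorem 1, $|\rho(\bar\mu)-CES_p(x)|=O(a_n^\beta)$.*

**Lemma 2.** *Under the assumptions of Theorem 1, outside events with summable probabilities, $\widehat\mu$ is well defined and*
$$\sup_t|\Psi_{\widehat\mu}(t)-\Psi_{\bar\mu}(t)|\le\frac{C\log^2n}{\sqrt{n\kappa}}.$$

## 4. An Example with a Discontinuous Kernel

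A very small perturbation of $X_i$ hardly affects the covariances, but it can decide whether $X_i$ lies in a given ball. This is why (A3) contains a boundary condition.

**Proposition 1.** *Let $\mathcal H=\mathbb R$, $x=0$, $p=1/2$ and $K=\mathbf 1_{[0,1]}$, and let $H$ satisfy (H5). There are a bounded stationary quasi-associated sequence and bandwidths that satisfy the assumptions of [10], with $n^\gamma b_n\to\infty$ in (H6), for which $\widehat{CES}_p(0)$ does not converge in probability to $CES_p(0)$.*

**Proof.** For $l\ge1$ put $N_l=\lceil\exp(2^{l/3})\rceil$ and $\varepsilon_l=2^{-l-2}e^{-N_l}$. Take the following variables, all independent: $Y_i$ uniform on $[-1,1]$; integers $L_i$ with $\mathbb P(L_i=l)=2^{-l}$; fair signs $\sigma_i$; and signs $\zeta_i^l$ with $\mathbb P(\zeta_i^l=-1)=2^{-1/N_l}$. Then $W_i^l=\max(\zeta_i^l,\dots,\zeta_{i+N_l-1}^l)$ is a fair sign. Set
$$X_i=2^{-L_i}+\varepsilon_{L_i}\big(W_i^{L_i}\mathbf 1_{\{Y_i>0\}}+\sigma_i\mathbf 1_{\{Y_i\le0\}}\big),$$
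and take $a_n=b_n=2^{-l}$ for $N_{l-1}<n\le N_l$, with $N_0=0$.

*Dependence.* Condition on all the triples $R_i=(Y_i,L_i,\sigma_i)$. The $X_i$ are then nondecreasing functions of independent variables, so any two bounded nondecreasing functions of them have nonnegative covariance [15]. Applying this to $\mathrm{Lip}(f)\sum_{i\in I}X_i\pm f$ and $\mathrm{Lip}(g)\sum_{j\in J}X_j\pm g$ gives
$$|\mathrm{Cov}(f,g\mid R)|\le\mathrm{Lip}(f)\,\mathrm{Lip}(g)\sum_{i\in I}\sum_{j\in J}\mathrm{Cov}(X_i,X_j\mid R).$$
The variables $\mathbb E[f|R]$ and $\mathbb E[g|R]$ depend on disjoint sets of triples, so $\mathrm{Cov}(f,g)=\mathbb E\,\mathrm{Cov}(f,g\mid R)$. The same holds for $X_i$ and $X_j$, and (1) follows. For $i\ne j$, the variable $Y_j$ is independent of $Z_i$, and
$$\lambda_{i,j}=\mathrm{Cov}(X_i,X_j)\le\sum_{l:\,N_l>|i-j|}\varepsilon_l^2\le e^{-|i-j|}.$$

*The other assumptions.* Given $(Y_i,L_i)$, the sign multiplying $\varepsilon_{L_i}$ is fair. Hence $X_i$ is independent of $Y_i$, the regularity assumptions hold, and $CES_p\equiv1/2$. Since $2^{L_i}X_i\in[3/4,5/4]$, we have, for small $r$ and uniformly in $i\ne j$,
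$$\phi_0(r)\asymp r,\qquad \mathbb P(|X_i|<r,\,|X_j|<r)\asymp r^2.$$
This gives (H1) and (H3). As $a_n\asymp(\log n)^{-3}$, (H6) holds for large $n$ with $a=1/19$, $\xi=\xi_1=1/4$ and $\xi_2=1$.

*Inconsistency.* Let $n=N_l$. The event $E_l=\{\zeta_1^l=\dots=\zeta_{2n-1}^l=-1\}$ is independent of the $R_i$ and has probability at least $1/4$. On $E_l$, observation $i\le n$ has positive weight exactly when $L_i>l$, or when $L_i=l$ and either $Y_i>0$ or $\sigma_i=-1$. Given $Y_i$, this has probability $2a_n$ if $Y_i>0$ and $3a_n/2$ otherwise.

So, conditionally on $E_l$, the retained responses form an independent sample from the law $\nu$ with density $4/7$ on $(0,1]$ and $3/7$ on $[-1,0]$. The sample size tends to infinity in probability. By the Glivenko–Cantelli theorem and the boundedness of the responses, $\sup_t|\Psi_{\widehat\mu}(t)-\Psi_\nu(t)|\to0$ in conditional probability. Hence, conditionally on $E_l$, the estimator tends in probability to $\rho(\nu)=9/16\ne1/2$. □

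## 5. Conclusions

Under (1), (2) and (A1)–(A5), the rate of [10] follows from a convexity inequality and a comparison with independent sums. Dependence and the unbounded response together cost only a power of $\log n$, and we do not claim that the power in (5) is optimal. For kernels with a jump, exponential decay of the covariances does not by itself ensure consistency, so some control at the boundary of the ball is required.

## Appendix A

We use Bernstein's inequality in its classical form [16, Section 2.8]. If $S^*$ is a sum of $N$ independent centered variables, each bounded by $1$ in absolute value and with variance at most $\kappa$, then for $u>0$
$$\mathbb P(|S^*|>u)\le2\exp\Big(-\frac{u^2}{2N\kappa+2u/3}\Big).$$

**Lemma A1.** *Assume (1) and (2). Let $g:\mathcal H\times\mathbb R\to[-1,1]$ be $L$-Lipschitz, with $\mathbb Eg(Z)=0$ and $\mathbb Eg(Z)^2\le\kappa\le1$. For every integer $m$ with $1\le m\le\sqrt{n\kappa}$,*
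$$\mathbb P\Big(\Big|\sum_{j=1}^ng(Z_j)\Big|>2m\sqrt{n\kappa}\Big)\le2me^{-m/5}+CL^2n^2e^{-am},$$
*where $C$ depends only on the constant in (2).*

**Proof.** Put $u=\sqrt{n\kappa}$. Let $I$ be a residue class modulo $m$ in $\{1,\dots,n\}$, so that $|I|\le2n/m$. Let $S=\sum_{j\in I}g(Z_j)$, and let $S^*$ be a sum of $|I|$ independent copies of $g(Z)$. Since $2|I|\kappa+2u/3\le5u^2/m$, Bernstein's inequality gives $\mathbb P(|S^*|>u)\le2e^{-m/5}$.

Write $S_j=\sum_{l\in I,\,l<j}g(Z_l)$. Separate the factors of $e^{\mathrm isS}$ one at a time, and apply (1) to real and imaginary parts:
$$\big|\mathbb Ee^{\mathrm isS}-\mathbb Ee^{\mathrm isS^*}\big|\le\sum_{j\in I}\big|\mathrm{Cov}\big(e^{\mathrm isS_j},e^{\mathrm isg(Z_j)}\big)\big|\le4s^2L^2\sum_{\substack{l,j\in I\\ l<j}}\lambda_{l,j}\le Cs^2L^2|I|^2e^{-am}.$$
Fix a smooth function $h$ with $\mathbf 1_{[-1,1]}\le h\le\mathbf 1_{[-2,2]}$. By Fourier inversion, $h(v)=\int e^{\mathrm isv}w(s)\,ds$ with $\int(1+s^2)|w(s)|\,ds<\infty$. Integrate the last bound, taken at $s/u$, against $|w(s)|$. Since $u\ge1$, we obtain
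$$\mathbb P(|S|>2u)\le1-\mathbb Eh(S/u)\le1-\mathbb Eh(S^*/u)+CL^2|I|^2e^{-am}\le2e^{-m/5}+CL^2|I|^2e^{-am}.$$
A union bound over the $m$ classes finishes the proof. □

**Proof of Lemma 1.** Let $n$ be large and $\|z-x\|\le2a_n$. The inequalities
$$q_z\le CES_p(z),\qquad \mathbb E[Y|X=z]\le(1-p)q_z+p\,CES_p(z)$$
and (A2) show that $|q_z|\le C$. By (4) and (A2), for every $t$,
$$\Psi_{\mu_z}(t)\ge CES_p(z)\ge CES_p(x)-Ca_n^\beta.$$
By (3) with $s=q_x$ and $t=q_z$,
$$\Psi_{\mu_z}(q_x)\le CES_p(z)+\frac{|q_z-q_x|\,|F^z(q_x)-F^x(q_x)|}p\le CES_p(x)+Ca_n^\beta.$$
The function $\Psi_{\bar\mu}=\mathbb E[k(X)\Psi_{\mu_X}]/\kappa$ is an average of these $\Psi_{\mu_z}$, so it satisfies both bounds. Its infimum is therefore within $Ca_n^\beta$ of $CES_p(x)$. □

**Proof of Lemma 2.** Let $m=\lceil D\log n\rceil$, where the constant $D\ge3$ is chosen below. By (A5), $4m\le\sqrt{n\kappa}$ for large $n$. Put
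$$\tau(y)=\max(-m,\min(y,m)),\qquad \psi_t(y)=(\tau(y)-t)_+,\qquad \Delta(t)=\int\psi_t\,d(\widehat\mu-\bar\mu),$$
and let $T=n^{-1}\mathbb Z\cap[-m,m]$. For $t\in T$ we have $0\le\psi_t\le2m$. Hence the $2mn+2$ functions
$$k(z)-\kappa\qquad\text{and}\qquad g_t(z,y)=\frac{k(z)}{2m}\Big(\psi_t(y)-\int\psi_t\,d\bar\mu\Big),\quad t\in T,$$
satisfy the conditions of Lemma A1 with $L=Cn^{2A}$. The probability that one of the corresponding sums exceeds $2m\sqrt{n\kappa}$ in absolute value, or that $\max_{i\le n}|Y_i|>m$, is at most
$$(2mn+2)\big(2me^{-m/5}+Cn^{4A+2}e^{-am}\big)+ne^{-m}\,\mathbb Ee^{|Y|}.$$
Choose $D$ so that this is $O(n^{-2})$, and work outside that event. Then $\sum_ik(X_i)\ge n\kappa/2$, and
$$|\Delta(t)|=\frac{2m\,|\sum_ig_t(Z_i)|}{\sum_ik(X_i)}\le\frac{8m^2}{\sqrt{n\kappa}}\qquad(t\in T).$$
The function $\Delta$ is $2$-Lipschitz, and it is constant on each of $(-\infty,-m]$ and $[m,\infty)$. So the same bound holds for all real $t$ after adding $2/n$.

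Finally, replacing $\tau(y)$ by $y$ leaves the integral against $\widehat\mu$ unchanged. It changes the integral against $\bar\mu$ by at most $\kappa^{-1}\mathbb E(|Y|-m)_+\le ne^{-m}\mathbb Ee^{|Y|}\le C/n$. Therefore
$$p\,\sup_t|\Psi_{\widehat\mu}(t)-\Psi_{\bar\mu}(t)|\le\frac{8m^2}{\sqrt{n\kappa}}+\frac Cn\le\frac{C\log^2n}{\sqrt{n\kappa}}.\qquad\square$$
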